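# On the Limits of Simplifying Network Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract**—A natural way to bound the capacity of a large acyclic network of noiseless links is to replace its components by smaller models. We show that this cannot always be done accurately, even for components with two inputs and one output. For every $m$ and every $\lambda<2$, we give a component with $3m$ links, made of $m$ parallel Y-networks, such that every model with fewer links changes the symmetric capacity of some surrounding multiple-unicast network by a factor greater than $\lambda$. For any given $\Delta$, the component can also be chosen to have no pair of smaller upper and lower bounding models with difference factor at most $\Delta$. For components with $p\ge2$ inputs and one output, lower bounding models of bounded size cannot guarantee a loss factor smaller than $p$. This threshold is exact when each source of the surrounding network reaches at most one input, since $p$ direct links then attain it. The obstruction is due to nonlinear codes: under linear coding, each of our components is equivalent to one with a single relay.

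## I. Introduction

General tools for bounding network coding capacity, such as the linear programming bound [2], have a cost that is exponential in the number of links. Ho, Effros and Jalali [1], building on network equivalence theory [3], proposed to shrink the network before applying such tools. Their method replaces one component at a time by a smaller upper or lower bounding model. When the two models have the same topology, the error is controlled by their *difference factor*, the largest ratio between corresponding link capacities. Their basic building block is the Y-network, in which two inputs feed a relay that feeds one output. They showed that parallel Y-networks with proportional capacities, and several related families, reduce to a single Y-network with no loss. Other lossless reductions appear in [4], [5]. The reach of the method depends on a question that these examples leave open: does every component with few terminals have a small and accurate model?

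In this paper we show that the answer is no, already for parallel Y-networks. Give the $k$-th of $m$ Y-networks input capacities $L^k$ and output capacity $L^{-k}$. Fix $\lambda<2$ and $\Delta\ge1$, and let $L$ be a sufficiently large polynomial in $m$ and $\Delta$. We prove that not one link or relay of this component can be saved, by an acyclic model of any topology, if the symmetric capacity of every surrounding multiple-unicast network is to be preserved within a factor $\lambda$. The same holds if we ask for bounding models with difference factor at most $\Delta$. With $p$ inputs, lower bounding models that lose a factor less than $p$ need unboundedly many links. The surrounding networks in these results are *separated*, meaning that no source reaches two inputs of the component. For separated networks the factor $p$ is attained by a model with $p$ links.

The corresponding question has been studied extensively for cuts and for routing. Terminal cut values can always be preserved exactly by a network whose size depends only on the number of terminals [6]. The same is true of undirected multicommodity flows with at most four terminals [7]. With six terminals, exact flow models can require unbounded size [8], as can $(1+\epsilon)$-approximate models obtained by contraction [9]. For coding, it is known that linear codes [10] and abelian group codes [11] can be suboptimal, but we are not aware of an earlier lower bound on the size of approximate models. Our bound holds with three terminals, puts no restriction on how the model is obtained, and has a sharp accuracy threshold for separated networks.

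The proof builds a network that tests whether a component has a node where two high-capacity paths meet. It uses several known ideas. The index coding problem of a matroid, and its lexicographic powers, are taken from Blasiak, Kleinberg and Lubetzky [12]; see also [13]. Our matroid comes from a distribution that violates Ingleton's inequality, by an expansion of the kind used by Matúš [14]. The central information inequality uses the copy construction of Zhang and Yeung [15]. It was suggested by the theorem of Bérczi et al. [16] that a matroid having a tensor product with $U_{2,3}$ satisfies Ingleton's inequality. The averaging over blocks in Section VI follows the direct-sum argument of Barak, Braverman, Chen and Rao [17].

The paper is organized as follows. Section II gives the system model. Section III defines the accuracy of a model and proves the upper bound. Sections IV and V construct an index code and show that it cannot be computed cheaply from distributed inputs. Section VI turns this into a test for a single relay, and Section VII applies the test to parallel Y-networks. Section VIII concludes.

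## II. System model

A network is a finite acyclic directed graph without parallel links. Each link $e$ is noiseless and has capacity $C_e>0$. The sources hold independent uniform messages, and each sink demands some of them. In a code of block length $n$, link $e$ carries one of at most $2^{nC_e}$ values, determined by the message or the incoming signals at its tail. A rate $R$ is achievable if all messages can be sent at rate $R$ with error probability tending to zero as $n\to\infty$. The supremum of the achievable rates is the symmetric capacity $C(\cdot)$. A network is *multiple-unicast* if each message is demanded by one sink and each sink demands one message.

A *component* $\mathcal N$ is an acyclic graph with link capacities, inputs $x_1,\dots,x_p$ and an output $y$. The inputs have no incoming links and the output has no outgoing links. Its other nodes are *relays*. We write $\Delta\mathcal N$ for the component obtained by multiplying all capacities by $\Delta$. The component $\mathsf Y_p(a,c)$ has one relay, a link of capacity $a$ from each input to the relay, and a link of capacity $c$ from the relay to $y$. Thus $\mathsf Y_2(a,c)$ is the Y-network $Y(a,a,c)$ of [1].

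A *host* $\mathcal H$ is a network that contains $x_1,\dots,x_p,y$ as nodes that are neither sources nor sinks, and that has no path from $y$ to any $x_i$. Inserting $\mathcal N$ gives an acyclic network $\mathcal H[\mathcal N]$, in which any parallel links are merged. The host is *separated* if no source has paths to two different inputs.

Throughout, $[p]=\{1,\dots,p\}$, random variables are finite-valued, and $W_S=(W_e)_{e\in S}$. We often use two consequences of the chain rule. If $\Xi_1,\Xi_2,\Xi_3$ are mutually independent and $Z$ is arbitrary, then

$$
I(\Xi_1;\Xi_2|\Xi_3,Z)=I(Z;\Xi_1,\Xi_2,\Xi_3)-I(Z;\Xi_1,\Xi_3)-I(Z;\Xi_2,\Xi_3)+I(Z;\Xi_3), \tag{1}
$$

$$
I(Z;\Xi_1|\Xi_2,\Xi_3)=I(Z,\Xi_2;\Xi_1|\Xi_3)\ge I(Z;\Xi_1|\Xi_3). \tag{2}
$$

## III. Bounding networks and their accuracy

Let $\lambda,\mu,\Delta\ge1$. We call a component $\mathcal M$ a *$(\lambda,\mu,\Delta)$-model* of $\mathcal N$ if

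$$
C(\mathcal H[\mathcal N])\le\lambda\, C(\mathcal H[\Delta\mathcal M])
\quad\text{and}\quad
C(\mathcal H[\mathcal M])\le\mu\, C(\mathcal H[\Delta\mathcal N]) \tag{3}
$$

for every separated multiple-unicast host $\mathcal H$.

This requirement is deliberately weak. In [1], one component bounds another from below if every function that can be implemented across the first can be implemented across the second. Their capacities are then ordered in every host. If $\mathcal N_l$ and $\mathcal N_u$ are lower and upper bounding models with difference factor at most $\Delta$, then $\Delta\mathcal N_l$ dominates $\mathcal N_u$ link by link, so $\mathcal N_l$ is a $(1,1,\Delta)$-model. A lower bounding model that loses at most a factor $\lambda$ in capacity is a $(\lambda,1,1)$-model. Any component that predicts capacity within a factor $\lambda$ is a $(\lambda,\lambda,1)$-model.

The simplest model has no relays. Let $\kappa_i$ be the minimum cut value from $x_i$ to $y$ in $\mathcal N$. Let $\mathcal D$ consist of a link of capacity $\kappa_i/p$ from $x_i$ to $y$, for each $i$ with $\kappa_i>0$.

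**Theorem 1.** *For every host, $C(\mathcal H[\mathcal D])\le C(\mathcal H[\mathcal N])$. For every separated host, $C(\mathcal H[\mathcal N])\le p\,C(\mathcal H[\mathcal D])$.*

*Proof.* The average of $p$ maximum flows, one from each input, is feasible in $\mathcal N$ and emulates $\mathcal D$. This proves the first claim.

For the second, partition the sources into $p$ classes so that class $i$ reaches no input other than $x_i$. Take a code for $\mathcal H[\mathcal N]$ with block length $n$, rate $R$ and error probability $\epsilon$. Fix the messages outside class $i$ at values for which the conditional error probability is at most $\epsilon$. The signals entering the other inputs are then constant, so $x_i$ can compute every signal in $\mathcal N$. The signals entering $y$ from $\mathcal N$ are determined by those on a minimum cut from $x_i$ to $y$, which take at most $2^{n\kappa_i}$ values.

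Run these $p$ restricted codes side by side in a block of length $pn$. Only the $i$-th code uses the $i$-th link of $\mathcal D$, and that link can carry $n\kappa_i$ bits. This gives rate $R/p$ on $\mathcal H[\mathcal D]$ with error probability at most $p\epsilon$. ∎

The rest of the paper shows that no lower bounding model of bounded size has a better guarantee.

## IV. A matroid and its index code

Let $E_0$ be the disjoint union of sets $P,Q,X,Y$ with $|P|=|Q|=10$ and $|X|=|Y|=8$. For $S\subseteq E_0$ put

$$
r(S)=\min\Big\{|S|,\ 20,\ 15+\min_{\Pi}|S\setminus\Pi|\Big\}, \tag{4}
$$

where $\Pi$ ranges over $P\cup X$, $P\cup Y$, $Q\cup X$, $Q\cup Y$ and $X\cup Y$. Appendix A shows that $r$ is a matroid rank function. Let $E$ consist of three parallel copies of $E_0$, so that the rank of a subset of $E$ is the rank of its projection to $E_0$. Sets in the second and third copies are marked by one and two primes. Then $|E|=108$ and $r(E)=20$.

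Write $\nu(S)=|S|-r(S)$, so that $\nu(E)=88$. From (4), $P\cup Q$ is a basis, each of $X$ and $Y$ is an independent set, and

$$
\nu(X\cup Y)=1,\qquad \nu(P\cup X)=\nu(P\cup Y)=3,\qquad \nu(P\cup X\cup Y)=6 .
$$

The same values hold with $Q$ in place of $P$.

A *step* is a pair $(e,S)$ with $e\in E\setminus S$ and $r(S\cup\{e\})=r(S)$. In any ordering of $E$, exactly $88$ elements form a step with their set of predecessors. If the ordering begins with a set $T$, exactly $\nu(T)$ of these elements lie in $T$. We think of a step as a receiver that knows the symbols in $S$ and wants symbol $e$. The first lemma, proved in Appendix A, says that a broadcast of about $88$ symbols serves all these receivers.

**Lemma 1.** *For every $\epsilon>0$ there are positive integers $k$ and $k'\le(88+\epsilon)k$ and a map $f:(\{0,1\}^k)^E\to\{0,1\}^{k'}$ such that, for every step $(e,S)$, the symbol $w_e$ is a function of $f(w)$ and $w_S$.*

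Now suppose that each symbol has two independent parts, $W_e=(A_e,B_e)$, held by two parties. Let $V$ be the broadcast, and let $U$ be a transcript of communication between the parties that determines $V$. The next lemma treats the case in which the information carried by both $U$ and $V$ is proportional to $\nu$. It says that $V$ must then pay separately for the two parts. An encoder that sees both parts would pay only once, by applying $f$ to the symbols $A_e\oplus B_e$.

**Lemma 2.** *There is an absolute constant $C_0$ with the following property. Let $A_e,B_e$, $e\in E$, be mutually independent, let $W_e=(A_e,B_e)$, and let $V$ be a function of $U$. Suppose that $I(A_E;B_E|U)\le\delta$. Suppose also that, for some numbers $\rho,\tau,\sigma_A,\sigma_B$ and all $T\subseteq S\subseteq E$, the relations*

$$
\begin{aligned}
I(V;W_S)&\approx\rho\,\nu(S), & I(U;W_S)&\approx\tau\,\nu(S),\\
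I(V;A_T|B_S)&\approx\sigma_A\,\nu(T), & I(V;B_T|A_S)&\approx\sigma_B\,\nu(T)
\end{aligned} \tag{5}
$$

*hold with error at most $\delta$. Then $\sigma_A+\sigma_B\le\rho+C_0\delta$.*

*Proof.* In this proof, $\approx$ and $\lesssim$ allow errors of an absolute constant times $\delta$. If $T\subseteq S$ and $\nu(T)=0$, then

$$
I(V;A_S,B_T)=I(V;W_S)-I(V;B_S|A_S)+I(V;B_T|A_S)\approx(\rho-\sigma_B)\nu(S). \tag{6}
$$

Symmetrically, $I(V;A_T,B_S)\approx(\rho-\sigma_A)\nu(S)$.

*i) The parts $A_X$ and $B_X$.* Since $\nu(X\cup Y')=1$ and $\nu(Y')=0$, relations (1), (5) and (6) give

$$
I(A_X;B_X|W_{Y'},V)\approx\rho-(\rho-\sigma_B)-(\rho-\sigma_A)=\sigma_A+\sigma_B-\rho . \tag{7}
$$

*ii) The parts $A_P$ and $B_Q$.* Let $D_1=P\cup Q'$ and $D_2=P'\cup Q$. Extend $Y'$ to a basis $D_0$ using elements of $P''\cup Q''$. The three bases $D_0,D_1,D_2$ are disjoint. For $T\subseteq D_0$ define

$$
\theta(T)=I(A_{D_1};B_{D_2}|W_T,V),\qquad \psi(T)=I(V;A_{D_1},B_{D_2},W_T).
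$$

We have $\nu(D_1\cup T)=\nu(D_2\cup T)=|T|$, so (1) and (6) give

$$
\theta(T)\approx\psi(T)-(2\rho-\sigma_A-\sigma_B)|T|.
$$

By (1), $\psi(Y')+\psi(D_0\setminus Y')\le\psi(D_0)+\psi(\emptyset)$. Since $\theta\ge0$, it follows that $\theta(Y')\lesssim\theta(D_0)+\theta(\emptyset)$. Both terms on the right are small:

$$
\theta(D_0)\le I(W_{D_1};W_{D_2}|W_{D_0},V)\approx\rho\,(40-20-20+0)=0,
$$

$$
\theta(\emptyset)\le I(A_E,V;B_{D_2})=I(V;B_{D_2}|A_E)\approx0 .
$$

As $P\subseteq D_1$ and $Q\subseteq D_2$, we obtain

$$
I(A_P;B_Q|W_{Y'},V)\approx0. \tag{8}
$$

*iii) Passing from $V$ to $U$.* Put $E^\circ=E\setminus Y'$. Draw a new variable $F$ from the conditional law of $W_{Y'}$ given $(V,W_{E^\circ})$, conditionally independently of everything else. Then (7) and (8) hold with $F$ in place of $W_{Y'}$. If $S\subseteq E^\circ$ spans $Y'$, then by (1) and (5),

$$
\begin{aligned}
I(F;U,W_{E^\circ}|W_S,V)&=I(W_{Y'};W_{E^\circ\setminus S}|W_S,V)\\
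&\approx\rho\,[\nu(E)-\nu(E^\circ)-\nu(S\cup Y')+\nu(S)]=\rho\,(8-8)=0 .
\end{aligned} \tag{9}
$$

For a basis $D\subseteq E^\circ$ this gives

$$
I(U;W_D,F|V)\le I(U;W_D)+I(U;F|W_D,V)\approx0 .
$$

Let $\Xi_1$ and $\Xi_2$ be functions of $W_D$. Because $V$ is a function of $U$,

$$
I(\Xi_1;\Xi_2|F,U)-I(\Xi_1;\Xi_2|F,V)=I(U;\Xi_1|\Xi_2,F,V)-I(U;\Xi_1|F,V).
$$

Both terms on the right lie between $0$ and $I(U;W_D,F|V)$. Each of $X$ and $P\cup Q$ is contained in a basis inside $E^\circ$. Hence

$$
I(A_X;B_X|F,U)\approx\sigma_A+\sigma_B-\rho,\qquad I(A_P;B_Q|F,U)\approx0. \tag{10}
$$

*iv) Comparing the two quantities.* By (1) and (5), $I(W_X;W_Y|W_P,U)\approx\tau(6-3-3+0)=0$. Therefore

$$
I(A_X;A_Y|A_P,U)\le I(A_X;B_P|A_P,U)+I(W_X;W_Y|W_P,U)\approx0 .
$$

By the chain rule,

$$
\begin{aligned}
I(A_X;B_{E^\circ},F|A_P,U)\le{}& I(A_X;A_Y|A_P,U)+I(A_X;B_{E^\circ}|A_{P\cup Y},U)\\
&+I(A_X;F|A_{P\cup Y},B_{E^\circ},U).
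\end{aligned}
$$

The second term is at most $I(A_E;B_E|U)$, and the third is bounded by (9) with $S=Y$. So $I(A_X;B_{E^\circ},F|A_P,U)\approx0$. Exchanging $A$ with $B$ and $P$ with $Q$ gives $I(B_X;A_{E^\circ},F|B_Q,U)\approx0$. These two approximate Markov relations imply

$$
I(A_X;B_X|F,U)\lesssim I(A_P;B_X|F,U)\lesssim I(A_P;B_Q|F,U).
$$

Together with (10), this proves the lemma. ∎

## V. Iterating the code

A general code need not satisfy (5). We now iterate the index coding problem, so that (5) is forced to hold at some level.

Consider the tree whose vertices are the words over $E$ of length at most $t$. Its leaves are the words in $E^t$. A *chain* of length $d\le t$ is a sequence of steps $\pi=((e_1,S_1),\dots,(e_d,S_d))$. It ends at the vertex $e_1\cdots e_d$. Its *side leaves* are the leaves that begin with $e_1\cdots e_{h-1}e$ for some $h\le d$ and $e\in S_h$.

Suppose that the leaves have $b$-bit labels, where $k^t$ divides $b$. Label every other vertex by applying $f$, in pieces of $k$ bits, to the labels of its children. The root label then has at most $(88+\epsilon)^tb$ bits. Given the root label and the labels of the side leaves of a chain, one can decode successively the labels of $e_1,\ e_1e_2,\ \dots,\ e_1\cdots e_d$. This is the product code of [12].

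For the converse, place mutually independent variables $W_z^i$, $i\in[q]$, at the leaves $z$. We call $i$ the *class* of $W^i_z$. Let $W$ denote all these variables, $W_\pi$ those below the end of $\pi$, and $\Sigma_\pi$ those at the side leaves of $\pi$. A superscript selects classes, and $-i$ stands for $[q]\setminus\{i\}$.

**Lemma 3.** *For all $q\ge2$, $\tau_0\ge1$ and $\epsilon>0$ there are $t$ and $\eta>0$ with the following property. Suppose that $V$ is a function of each of $U_1,\dots,U_q$, and that for some $u>0$ and all $i$,*

$$
I(V;W)\le u,\qquad I(U_i;W)\le\tau_0u,\qquad I(W^i;W^{-i}|U_i)\le\eta u. \tag{11}
$$

*Then there are a class $i$ and a chain $\pi$ of length $t$ such that*

$$
I(V,\Sigma_\pi;W^i_\pi|W^{-i}_\pi)\le\frac{(1+\epsilon)u}{q\,88^t}.
$$

*Proof.* Measure information in units of $u$. For a variable $Z$, a set $J\subseteq[q]$ with complement $\bar J$, and a chain $\pi$ of length $d$, define

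$$
\varphi_{Z,J}(\pi)=88^d\,I(Z,\Sigma_\pi;W_\pi^J|W_\pi^{\bar J}).
$$

We track the $3q+1$ potentials

$$
\rho=\varphi_{V,[q]},\qquad\sigma_i=\varphi_{V,\{i\}},\qquad\sigma_i'=\varphi_{V,-i},\qquad\tau_i=\varphi_{U_i,[q]} .
$$

*i) The potentials do not increase on average.* Fix $\pi$ with $d<t$, and let $W_e$ now denote the variables below the child $e$ of its end vertex. For a step $(e,S)$ and any $S^+\supseteq S\cup\{e\}$, relation (2) gives

$$
88^{d+1}\,I(Z,\Sigma_\pi;W_e^J|W_S^J,W_{S^+}^{\bar J})\ge\varphi_{Z,J}(\pi'), \tag{12}
$$

where $\pi'$ is $\pi$ extended by $(e,S)$.

Choose a uniformly random ordering of $E$ and then, uniformly, one of its $88$ steps. Every step is chosen with probability at least $p_0=1/(88\cdot108!)$. The chain rule and (12) with $S^+=E$ show that the resulting extension $\pi'$ satisfies

$$
\mathbb E\,\varphi(\pi')\le\varphi(\pi) \tag{13}
$$

for every potential $\varphi$.

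*ii) A stable chain exists.* Fix $\delta>0$ with $88qC_0\delta<\epsilon/2$. Call a chain of length less than $t$ *stable* if no extension by one step changes any potential by more than $\delta$. Put $\Lambda_0=\sqrt{1+\epsilon/2}$, choose $\kappa\in(0,1]$ with $1+3q\kappa\sqrt{\tau_0}\le\Lambda_0$, and let

$$
\Lambda=\sqrt\rho+\kappa\sum_{i=1}^q\Big(\sqrt{\sigma_i}+\sqrt{\sigma'_i}+\sqrt{\tau_i}\Big).
$$

By (11), the empty chain has $\Lambda\le\Lambda_0$. Whenever $\Lambda\le\Lambda_0$, every potential satisfies $\sqrt\varphi\le\Lambda_1:=\Lambda_0/\kappa$.

Suppose that $\Lambda(\pi)\le\Lambda_0$ and that $\pi$, of length less than $t$, is not stable. Then some extension changes some $\sqrt\varphi$ by at least $\delta_1=\min\{1,\delta/(2\Lambda_1+1)\}$. For this potential $\varphi(\pi)>0$, since otherwise (13) would make it vanish on all extensions. Expanding the square and using (13),

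$$
p_0\delta_1^2\le\mathbb E\Big(\sqrt{\varphi(\pi')}-\sqrt{\varphi(\pi)}\Big)^2\le2\sqrt{\varphi(\pi)}\Big(\sqrt{\varphi(\pi)}-\mathbb E\sqrt{\varphi(\pi')}\Big).
$$

The other terms of $\Lambda$ do not increase on average, by (13) and concavity. Hence some extension lowers $\Lambda$ by at least $\zeta=\kappa p_0\delta_1^2/(2\Lambda_1)$.

Take $t>\Lambda_0/\zeta$ and $\eta=88^{-t}\delta$. Start from the empty chain and follow such extensions. Since $\Lambda\ge0$, we reach a stable chain $\pi$, of some length $d<t$, with

$$
\rho(\pi)\le\Lambda_0^2=1+\epsilon/2. \tag{14}
$$

*iii) Lemma 2 applies at this chain.* Let $\varphi=\varphi_{Z,J}(\pi)$ be one of the potentials, let $T\subseteq S\subseteq E$, and order $E$ with $T$ first. Write $\tilde Z=(Z,\Sigma_\pi)$ and $\tilde I=88^{d+1}I$. The chain rule, (12) and stability give

$$
\tilde I(\tilde Z;W_T^J|W_S^{\bar J})\ge\nu(T)(\varphi-\delta).
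$$

Using (2), and applying the same argument to $E\setminus T$, we also have

$$
\begin{aligned}
\tilde I(\tilde Z;W_T^J|W_S^{\bar J})&\le\tilde I(\tilde Z;W_T^J|W_E^{\bar J})
=88\varphi-\tilde I(\tilde Z;W^J_{E\setminus T}|W_T^J,W_E^{\bar J})\\
&\le88\varphi-(88-\nu(T))(\varphi-\delta).
\end{aligned}
$$

So this quantity is within $88\delta$ of $\varphi\,\nu(T)$. Moreover, $\Sigma_\pi$ consists of a part of $W^i$ and a part of $W^{-i}$, so

$$
\tilde I(W_\pi^i;W_\pi^{-i}|U_i,\Sigma_\pi)\le\tilde I(W^i;W^{-i}|U_i)\le\delta .
$$

Lemma 2 does not depend on the unit of information. Apply it with $A_e=W_e^i$ and $B_e=W_e^{-i}$, and with $(V,\Sigma_\pi)$ and $(U_i,\Sigma_\pi)$ in the roles of $V$ and $U$. At $\pi$ we obtain, for every $i$,

$$
\sigma_i\le\rho-\sigma_i'+88C_0\delta .
$$

Now $\rho-\sigma'_i=88^dI(V,\Sigma_\pi;W^i_\pi)$. The classes are independent, so $\sum_i(\rho-\sigma_i')\le\rho$. With (14), this gives $\sum_i\sigma_i(\pi)\le1+\epsilon$, and some class has $\sigma_i(\pi)\le(1+\epsilon)/q$. By (13), we can extend $\pi$ to length $t$ without increasing $\sigma_i$. ∎

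## VI. Effect of the link capacities at a relay

The *width* of a path is its smallest link capacity, and a path with no links has infinite width. Let $\Gamma$ be a set of at least two inputs of a component. A node is an *$(a,c)$-junction for $\Gamma$* if it is reached from every input in $\Gamma$ by a path of width at least $a$, and it reaches $y$ by a path of width at least $c$. An *$(a,c)$-junction* is such a node for some pair of inputs. The next theorem says that junctions can be detected from capacity alone.

**Theorem 2.** *Let $2\le q\le p$ and $1\le\lambda<q$. There is a constant $K=K(q,\lambda)\ge1$ with the following property. For every set $\Gamma$ of $q$ inputs, every $c>0$ and every $a\ge Kc$, there are a separated multiple-unicast host $\mathcal H$ and a rate $R>0$ such that, for every component $\mathcal M$ and every $\ell\ge1$:*

1. *If $\mathcal M$ has an $(a,c)$-junction for $\Gamma$, then $C(\mathcal H[\mathcal M])\ge R$.*
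2. *If $\mathcal M$ has at most $\ell$ links and no $\big(\frac{a}{K\ell},\frac{c}{K\ell}\big)$-junction, then $C(\mathcal H[\mathcal M])<R/\lambda$.*

*Proof.* We may assume that $\Gamma=\{x_1,\dots,x_q\}$. Choose $\epsilon>0$ with $(1+\epsilon)/q<1/\lambda$, and take $t$ and $\eta$ from Lemma 3 with $\tau_0=6q+2$. Put

$$
\gamma=q\Big(\frac{108}{88}\Big)^t,\qquad K=\max\{2\gamma,1/\eta\},\qquad N=\Big\lfloor\frac a{\gamma c}\Big\rfloor,\qquad R=\frac c{88^t}.
$$

Then $N\ge1$ and $a/K\le Nc$.

*i) The host.* There are $N$ copies of the tree of Section V, called *blocks*. For each block $j$, class $i\in[q]$ and chain $\pi$ of length $t$, there is one message $M_{j,i,\pi}$, with its own source and its own sink. We place this message at the leaf of block $j$ where $\pi$ ends. All host links have capacity $c$, and they are as follows.

- Every source of class $i$ has a link to $x_i$.
- The output $y$ has one link, to a node that has a link to every sink. Denote the signal on the link leaving $y$ by $Z$.
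- For each $j$, there is a node that has a link from every source in the blocks before $j$. It has one outgoing link, to a node that has a link to every sink of block $j$. Denote the signal on that outgoing link by $Z_j^<$. In the same way, the blocks after $j$ supply a signal $Z_j^>$. A signal fed by no sources is constant.
- The sink of $M_{j,i,\pi}$ has a link from the source of every other message at its own leaf, and from the source of every message at a side leaf of $\pi$ in block $j$.

This host is separated and multiple-unicast.

*ii) Achievability.* Use messages of $b\le nR$ bits. Label each leaf by the XOR of its messages, and label the other vertices as in Section V. Each input $x_i$ computes, for every leaf of every block, the XOR of its own messages at that leaf, and sends the results to the junction. Together the inputs send at most $qN108^tnR\le na$ bits, so their paths may overlap.

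The junction computes the $N$ root labels and sends their XOR to $y$, which forwards it as $Z$. By acyclicity, this path shares no link with the incoming paths. Let $Z_j^<$ and $Z_j^>$ be the XORs of the root labels before and after block $j$. Each sink then recovers the root label of its block, the label of its leaf, and finally its message.

The root labels fit into $nc$ bits if $(k'/k)^tb\le nc$. By Lemma 1, $b/n$ can therefore be made arbitrarily close to $R$. This proves the first claim.

*iii) A component with no junction has a short transcript.* Let $\mathcal M$ be as in the second claim, and consider any code of block length $n$ for $\mathcal H[\mathcal M]$. Call a link of $\mathcal M$ *thin* if its capacity is less than $c/(K\ell)$, *wide* if its capacity is at least $a/(K\ell)$, and *medium* otherwise. Let $\mathcal V_0$ be the set of nodes of $\mathcal M$ that reach $y$ without using thin links.

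Let $G_0$ consist of the signals on all thin links. Let $G_1,\dots,G_s$ be the signals on the medium links with heads in $\mathcal V_0$, listed in topological order of their tails. Put $G_{s+1}=Z$ and $G=(G_0,\dots,G_{s+1})$. Then

$$
H(G_0)\le nc/K\le\eta nc,\qquad H(G)\le nc/K+na/K+nc\le3Nnc. \tag{15}
$$

Take $v\in\mathcal V_0$, and consider the nodes that reach $v$ through wide links only. They lie in $\mathcal V_0$. They include at most one input, because otherwise $v$ would be a junction. Every link of $\mathcal M$ that enters this set of nodes from outside is thin or medium, and its tail precedes $v$. It follows that each $G_h$ with $h\ge1$ is a function of $G_0,\dots,G_{h-1}$ and the messages of a single class.

*iv) Reduction to one block.* Let $W_j$ denote the messages of block $j$. For a fixed class $i$, write $W_j=(A_j,B_j)$, where $A_j$ contains the messages of class $i$ and $B_j$ contains the rest. Let $A$ and $B$ collect these over all blocks. By the chain rule and (2),

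$$
I(G;W_j|A_{<j},B_{>j})\le I(G;B_j|A,B_{>j})+I(G;A_j|A_{<j},B).
$$

The sum of the right side over $j$ is $I(G;B|A)+I(G;A|B)\le2H(G)$. Sum over the $q$ classes as well, and use (15). We find a block $j$ such that, for every class,

$$
I(G;W_j|A_{<j},B_{>j})\le6q\,nc .
$$

For this block, set

$$
V=(Z,Z_j^<,Z_j^>),\qquad U_i=(G,A_{<j},B_{>j},Z_j^<,Z_j^>).
$$

Clearly $V$ is a function of each $U_i$. We check (11) with $u=nc$. The pair $(Z_j^<,Z_j^>)$ is independent of $W_j$, so $I(V;W_j)\le H(Z)\le nc$. The same pair has entropy at most $2nc$, so $I(U_i;W_j)\le(6q+2)nc$.

For the last condition, note that $A$ and $B$ are independent, so $I(A;B|G_0)\le H(G_0)\le\eta nc$. This mutual information cannot increase when we condition further on a function of $A$ and the variables already conditioned on. The same holds with $B$ in place of $A$. Add to the conditioning, in order,

$$
G_1,\ \dots,\ G_{s+1},\quad A_{<j},\quad B_{>j},\quad Z_j^<,\quad Z_j^> .
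$$

Each of these has the required form. For the $G_h$ this was shown in part iii. The signal $Z_j^<$ is a function of $(A_{<j},B)$, and $Z_j^>$ is a function of $(B_{>j},A)$. Hence $I(A_j;B_j|U_i)\le\eta nc$.

Now apply Lemma 3, with $W_z^i$ the messages of class $i$ at leaf $z$ of block $j$, and let $i$ and $\pi$ be the class and chain it provides. Everything that the sink of $M_{j,i,\pi}$ receives is a function of $V$, $\Sigma_\pi$ and the other messages at its leaf. If the code has rate $R'$ and vanishing error probability, the chain rule and Fano's inequality give

$$
nR'-o(n)\le I(V,\Sigma_\pi;W^i_\pi|W_\pi^{-i})\le\frac{(1+\epsilon)nR}{q}.
$$

Thus $C(\mathcal H[\mathcal M])\le(1+\epsilon)R/q<R/\lambda$. ∎

The theorem remains true if $K$ is increased. As an example, take $p=q=2$ and $\ell=3$. For any $a\ge Kc$, there is a host in which replacing $\mathsf Y_2(a,c)$ by $\mathsf Y_2(a/(4K),c)$ reduces the capacity by more than a factor $\lambda$. Shrinking the input links of one relay can therefore cost almost half of the capacity, even when these links remain arbitrarily larger than its output link.

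## VII. Parallel Y-networks

Let $\mathcal N_p(m,L)$ consist of the $m$ components

$$
\mathsf Y_p(L^k,L^{-k}),\qquad k=1,\dots,m,
$$

with common inputs and a common output. It has $m$ relays and $(p+1)m$ links. We now show that a model must have a separate junction for each of the $m$ scales.

**Theorem 3.** *Let $p\ge2$, $1\le\lambda<p$ and $1\le\mu<2$. There is a constant $K$, depending only on $p$, $\lambda$ and $\mu$, with the following property. For all $m\ge1$, $\Delta\ge1$ and*

$$
L\ge2K^2\Delta^2(m+p+1)^4,
$$

*every $(\lambda,\mu,\Delta)$-model of $\mathcal N_p(m,L)$ has at least $m$ relays and at least $3m$ links.*

*Proof.* Let $K=\max\{K(p,\lambda),K(2,\mu)\}$, $\ell=(m+p+1)^2$ and $\Theta=K\ell\Delta$, so that $L\ge2\Theta^2$. Write $\mathcal N=\mathcal N_p(m,L)$, and let $\mathcal M$ be a model. If $\mathcal M$ has more than $\ell$ links, then it has more than $m+p+1$ nodes, and both conclusions hold. So assume that $\mathcal M$, like $\mathcal N$, has at most $\ell$ links.

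The $k$-th relay of $\mathcal N$ is an $(L^k,L^{-k})$-junction for the set of all inputs. In the corresponding host of Theorem 2 we have $C(\mathcal H[\mathcal N])\ge R$, and hence $C(\mathcal H[\Delta\mathcal M])\ge R/\lambda$ by (3). The second part of Theorem 2, applied to $\Delta\mathcal M$, shows that $\mathcal M$ has an $(L^k/\Theta,\,L^{-k}/\Theta)$-junction.

Let $v_k$ be the first such junction in a topological order of $\mathcal M$. It is not an input. The two paths that reach it from different inputs end in different links, since the tail of a common last link would be an earlier junction. Thus $v_k$ has two incoming links of capacity at least $L^k/\Theta>1$.

Let $\beta_k$ be the largest width of a path from $v_k$ to $y$. We claim that

$$
L^{-k}/\Theta\le\beta_k<2\Theta L^{-k}. \tag{16}
$$

The first inequality holds by the choice of $v_k$. If the second fails, then $v_k$ is an $(a,c)$-junction for some pair of inputs, with $a=L^k/\Theta$ and $c=2\Theta L^{-k}$. Here $a/c\ge L\ge K$. Apply Theorem 2 to this pair, with $\mu$ in place of $\lambda$. In the resulting host, $C(\mathcal H[\mathcal M])\ge R$, and so $C(\mathcal H[\Delta\mathcal N])\ge R/\mu$ by (3). Therefore $\mathcal N$ has an $(L^k/\Theta^2,\,2L^{-k})$-junction.

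Since $L^k/\Theta^2\ge2L^{k-1}$, this junction cannot be $y$, and it must be a relay of index at least $k$. But the outgoing link of such a relay has capacity at most $L^{-k}$. This contradiction proves (16).

The intervals in (16) are disjoint and lie below $1$. Hence $v_1,\dots,v_m$ are distinct, and none of them is $y$. They are $m$ relays, and they have $2m$ distinct incoming links of capacity greater than $1$. Each $\beta_k$ is the capacity of some link, which gives $m$ further distinct links of capacity less than $1$. ∎

The following special cases give the results announced in the introduction. In each case $L$ is as in Theorem 3.

1. *Capacity within a factor less than two.* Take $p=2$, $\lambda=\mu<2$ and $\Delta=1$. The component has $m$ relays and $3m$ links. Every component with fewer relays or fewer links changes the capacity of some multiple-unicast network by a factor greater than $\lambda$.
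2. *Difference factor.* Take $p=2$ and $\lambda=\mu=1$. Upper and lower bounding models with a common topology and difference factor at most $\Delta$ are at least as large as the component itself.
3. *The threshold for $p$ inputs.* Take $\mu=\Delta=1$. For every $\lambda<p$, lower bounding models that lose at most a factor $\lambda$ in separated hosts can require arbitrarily many links. For $\lambda=p$, Theorem 1 shows that $p$ links always suffice.

None of this can be seen with linear codes. A linear relay sends a sum $f_1(u_1)+\dots+f_p(u_p)$ of functions of its incoming signals, and input $x_i$ can apply $f_i$ itself. For $a\ge c$, the component $\mathsf Y_p(a,c)$ is therefore no better than $\mathsf Y_p(c,c)$ with a relay that only adds. Such adders combine coordinate by coordinate. Under linear coding, $\mathcal N_p(m,L)$ is thus equivalent to the single component $\mathsf Y_p(\bar c,\bar c)$, where $\bar c=\sum_kL^{-k}$.

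## VIII. Conclusions

The number of terminals of a component does not control the size of its accurate models. Parallel Y-networks merge exactly when their capacities are proportional [1]. With geometrically spaced capacities, they admit no reduction that keeps capacity within a fixed factor less than two, and none that meets a prescribed difference factor. For components with $p$ inputs and one output in separated hosts, the best guarantee available from lower bounding models of bounded size is exactly the time-sharing factor $p$.

Two questions remain. First, when a source can reach several inputs, our lower bounds still apply but the upper bound of Theorem 1 does not, and we do not know whether any finite accuracy is attainable with bounded size. Second, the capacities in our components can be written with $O(m\log(m\Delta))$ bits, but their ratios are exponential in $m$. It would be useful to know how the size of accurate models behaves when these ratios are polynomially bounded.

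## Appendix A: Construction of the index code

Let $\xi_1,\xi_2$ be independent fair bits, and let $\xi_3=\xi_1\wedge\xi_2$ and $\xi_4=\xi_1\vee\xi_2$. This is a standard distribution that violates Ingleton's inequality. Put $(E_1,E_2,E_3,E_4)=(P,Q,X,Y)$. For $J\subseteq[4]$, let $E_J=\bigcup_{j\in J}E_j$ and $h(J)=10H(\xi_J)$.

We have $h(\{1\})=h(\{2\})=10$ and $h(\{3\})=h(\{4\})>8$. The five pairs other than $\{1,2\}$ have $h=15$, while $\{1,2\}$ and all sets of size at least three have $h=20$. Hence (4) can be written as

$$
r(S)=\min_{J\subseteq[4]}\big\{h(J)+|S\setminus E_J|\big\}. \tag{A-1}
$$

This function is integer-valued, monotone and at most $|S|$. If $J$ and $J'$ are minimizers for $S$ and $S'$, then using $J\cup J'$ for $S\cup S'$ and $J\cap J'$ for $S\cap S'$ shows that $r$ is submodular, because $h$ is. So $r$ is a matroid rank function.

*Proof of Lemma 1.* Let $s$ be a large multiple of $4$, and put $k=\lceil s/10+\sqrt s\,\rceil$. Let $\Omega$ be the set of quadruples $\omega=(\omega_1,\dots,\omega_4)$ of binary strings of length $s$ whose joint type is the law of $(\xi_1,\dots,\xi_4)$. Then $|\Omega|\ge2^{2s}/(s+1)^4$. For each $e\in E_j$, choose independently a uniformly random function $g_e:\{0,1\}^s\to\{0,1\}^k$, and put $w_e(\omega)=g_e(\omega_j)$.

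Call $\omega$ *good* if the following holds for every $S\subseteq E_0$ and every minimizer $J$ in (A-1): each $\tilde\omega\in\Omega$ with $w_e(\tilde\omega)=w_e(\omega)$ for all $e\in S\cap E_J$ satisfies $\tilde\omega_J=\omega_J$.

Fix $\omega$, $S$, $J$ and $J'\subsetneq J$, and let $d=|S\cap E_{J\setminus J'}|$. Minimality of $J$ gives $h(J)-h(J')\le d$. By the standard bound on conditional type classes, at most $2^{sd/10}$ tuples $\tilde\omega_J$, including $\omega_J$ itself, agree with $\omega$ on $J'$. If $d=0$, there is no such tuple other than $\omega_J$. If $d\ge1$, a tuple that agrees with $\omega$ exactly on $J'$ has the same symbols on $S\cap E_J$ with probability $2^{-kd}$. The probability that some such tuple does so is at most $2^{-\sqrt s}$.

The number of triples $(S,J,J')$ does not depend on $s$. So for large $s$ we can fix the functions $g_e$ so that at least half of $\Omega$ is good. Let $\mathcal C\subseteq(\{0,1\}^k)^E$ consist of the words $w(\omega)$ with $\omega$ good, where each symbol is repeated on its three parallel copies. Taking $S=E_0$ and $J=[4]$ shows that distinct good quadruples give distinct words. Thus $|\mathcal C|\ge2^{20k-o(k)}$.

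Let $(e,S)$ be a step within $E_0$, and let $J$ be a minimizer for $S\cup\{e\}$. Then

$$
r(S)\le h(J)+|S\setminus E_J|\le h(J)+|(S\cup\{e\})\setminus E_J|=r(S).
$$

So $J$ is also a minimizer for $S$, and $e\in E_J$. On $\mathcal C$, therefore, $w_S$ determines $\omega_J$ and hence $w_e$. By projection, the same holds for every step in $E$.

Finally, we cover the whole space by translates of $\mathcal C$, as in [18]. Take $108k\lceil2^{108k}/|\mathcal C|\rceil$ independent uniform translates. A given word is missed with probability at most $\exp(-108k)<2^{-108k}$, so some choice of translates covers every word. Let $f(w)$ be the index of a translate that contains $w$. This index has at most $88k+o(k)$ bits, and within each translate $w_S$ determines $w_e$ for every step $(e,S)$. ∎
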